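\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Parameter-based Fisher information of general orthogonal polynomials of high degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $I_n(\theta)$ be the Fisher information, with respect to $\theta$, of the $n$th orthogonal polynomial of the weight $h(x)x^\theta$ on $(0,1)$. Assuming only that $h>0$ almost everywhere, we show that $\sqrt{I_n}\to\pi/\sqrt3$ in weak $L^1$ on compact subintervals of the open parameter range. Convergence may fail in $L^1$. It may also fail at every $\theta$, even for a bounded $h$ in the Szeg\H{o} class. Corresponding limits are found for weights of Gegenbauer and Grosjean type, and for weights on a half-line whose recurrence coefficients have Laguerre-type asymptotics.
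\end{abstract}

\section{Introduction}

The Fisher information of a family of probability densities $\rho(x;\theta)$ is
\begin{equation}\label{def}
I(\theta)=\int\left[\frac{\partial\ln\rho(x;\theta)}{\partial\theta}\right]^2\rho(x;\theta)\,dx .
\end{equation}
Its reciprocal is the Cram\'er--Rao bound for the estimation of $\theta$. Its square root is the unnormalized Jeffreys prior, and $\int\sqrt I\,d\theta$ is the statistical length of the family.

Let $p_n(x;\theta)$ be the orthonormal polynomials of
\begin{equation}\label{weight}
\omega(x;\theta)=h(x)\,t(x)^\theta ,
\end{equation}
and let $I_n(\theta)$ be the information (\ref{def}) of the Rakhmanov density $\rho_n=p_n^2\omega$. This quantity was introduced by Dehesa, Olmos and Y\'a\~nez \cite{DOY}, following the study of the information under translations in \cite{SD}. They evaluated it for the Laguerre, Jacobi, Gegenbauer and Grosjean polynomials. For instance, their Laguerre formula gives
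\[
I_n(0)=\psi'(n+1)+2\sum_{k=1}^n\frac1{k^2}\longrightarrow\frac{\pi^2}3 ,
\]
where $\psi$ is the digamma function. Dominici \cite{Dom} later treated the Meixner--Pollaczek, Meixner, Krawtchouk and Charlier families. All these computations use explicit expansions of the polynomials.

Here we let $h$ be arbitrary. If $h>0$ a.e.\ on a bounded interval of orthogonality, then by Rakhmanov's theorem \cite{Rak} $\rho_n$ tends weakly to the arcsine law, which depends on neither $h$ nor $\theta$. How much information about $\theta$ survives at high degree, and does the amount depend on $h$?

It is implicit in \cite{DOY} that $I_n$ is the variance of $\ln t$ under $\rho_n$. For bounded $\ln t$ the question is therefore settled by the convergence theorem of M\'at\'e, Nevai and Totik \cite{MNT1}. In each of the four classical families, however, $\ln t$ is unbounded, and a mass that is invisible in the weak limit can dominate the variance. A similar difficulty is known for the entropy of orthogonal polynomials. In the Szeg\H{o} class the entropy obeys a one-sided asymptotic bound \cite{BMRW}, and its size can be almost $\sqrt n$ \cite{DK}. Its convergence has been proved under two-sided conditions, such as $\omega,1/\omega\in\mathrm{BMO}$ on the circle \cite{DR}.

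We show that no such condition is needed for $I_n$ once it is regarded as a function of $\theta$. For $t(x)=x$ and $h>0$ a.e.\ on $(0,1)$, the answer is as follows.
\begin{enumerate}
\item On compact intervals inside the parameter range, $\sqrt{I_n}\to\pi/\sqrt3$ in weak $L^1$. Hence $I_n\to\pi^2/3$ in measure and in $L^p$ for all $p<1/2$.
\item The exponent $1/2$ is sharp. For a suitable $h$, the length $\int\sqrt{I_n}\,d\theta$ is unbounded on every subinterval of $(-1,\infty)$.
\item For an explicit bounded $h$ in the Szeg\H{o} class, $I_n(\theta)$ is unbounded at every $\theta$.
\item One always has $I_n(\theta)=o(n^2)$, and any prescribed improvement of this bound can fail at all $\theta>-1$ simultaneously.
\end{enumerate}
Thus $\sqrt{I_n}$ behaves like the Fourier partial sums of an integrable function in Kolmogorov's theorems: it converges in weak $L^1$, need not converge in $L^1$, and may diverge everywhere. The main new tool is inequality (\ref{excl}), valid for every weight on a half-line and every degree. It prevents the Rakhmanov densities of two exponents, separated but at most one unit apart, from both having appreciable mass very close to the endpoint.

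Section 2 contains this inequality and the other lemmas. In Section 3 we derive a bound for all degrees and the limit for weights of Jacobi and Laguerre type. Weights of Gegenbauer and Grosjean type are treated in Section 4, and the counterexamples are built in Section 5. Some open problems close the paper.

\section{Some properties of Rakhmanov densities with a variable exponent}

A \emph{weight} is a nonnegative function on $(0,\infty)$, not zero a.e., with finite moments. A weight on $(0,1)$ is extended by zero. We call $\theta$ \emph{admissible} if (\ref{weight}) is a weight. The admissible values form an interval, whose interior we denote by $\Theta$. The moments are continuous on this interval, and on $\Theta$ they may be differentiated under the integral sign.

We write $P_n=d_np_n$ for the monic polynomials, so that
\[
d_n^2=\int P_n^2\,\omega\,dx,\qquad xP_n=P_{n+1}+b_nP_n+a_n^2P_{n-1},\qquad a_n=d_n/d_{n-1}.
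\]
The symbols $\E_\theta$, $\Pr_\theta$ and $\Var_\theta$ refer to the density $\rho_n(\cdot\,;\theta)$, and $|E|$ is the Lebesgue measure of a set $E$.

The first lemma restates Lemma 2 and Theorem 1 of \cite{DOY}.

\begin{lemma}\label{L1}
For $\theta\in\Theta$ one has $I_n(\theta)=\Var_\theta(\ln t)$.
\end{lemma}

\begin{proof}
Write $\partial_\theta p_n=\sum_{k\le n}A_kp_k$ and $T_k=\int p_np_k\,\omega\ln t\,dx$. Differentiation of the orthonormality relations gives $A_k=-T_k$ for $k<n$ and $A_n=-T_n/2$. Hence
\[
I_n=\int(p_n\ln t+2\partial_\theta p_n)^2\omega\,dx
=\E_\theta\ln^2t+4\sum_{k\le n}(A_kT_k+A_k^2)=\E_\theta\ln^2t-T_n^2 .\qedhere
\]
\end{proof}

We shall use Markov's theorem \cite[\S6.12]{Sze}: the zeros of $P_n$ increase with $\theta$ if $t$ is increasing, and decrease if $t$ is decreasing. It requires no smoothness of $h$. Indeed, if $z$ is a zero and $Q=P_n/(x-z)$, differentiation of the orthogonality relations gives
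\[
z'(\theta)\int Q^2\omega\,dx=\int Q^2\,(x-z)\,[\ln t(x)-\ln t(z)]\,\omega\,dx .
\]

Let $t(x)=x$, and let $X$ be at least the largest zero of $P_{n+1}(\cdot\,;\beta)$. Then, for admissible $\theta\le\beta$,
\begin{equation}\label{mono}
\E_\theta x\le X,\qquad\text{and}\qquad X^{-\theta}d_n^2(\theta)\ \text{ is nonincreasing in }\theta .
\end{equation}
In fact, $\E_\theta x=b_n(\theta)$ is a diagonal entry of the Jacobi matrix whose eigenvalues are the zeros of $P_{n+1}(\cdot\,;\theta)$. Moreover, for $0\le\tau\le1$, the extremal property of monic orthogonal polynomials and Jensen's inequality give $d_n^2(\theta+\tau)\le d_n^2(\theta)\,\E_\theta x^\tau\le d_n^2(\theta)X^\tau$.

The mass near the origin will be measured by
\[
F(s)=\int\frac{s}{x+s}\,\rho_n(x)\,dx\ \ge\ \frac12\int_0^s\rho_n(x)\,dx,\qquad s>0 .
\]

\begin{lemma}\label{L2}
(a) If $t(x)=x$, $\theta$ is admissible and $0\le\tau\le1$, then for all $n\ge0$ and $s>0$
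\begin{equation}\label{excl}
F(s;\theta)^2\,F(s;\theta+\tau)\le s^\tau\,\frac{d_n^2(\theta)}{d_n^2(\theta+\tau)} .
\end{equation}
(b) For weights on $(0,1)$ with $t(x)=1-x$, the product $d_n^2(\theta)F(s;\theta)$ is nonincreasing in $\theta$.
\end{lemma}

\begin{proof}
If $\deg Q\le n$, then $Q-[Q(-s)/P_n(-s)]P_n$ is $x+s$ times a polynomial of degree less than $n$. So, for any weight,
\begin{equation}\label{repr}
\int QP_n\frac{s}{x+s}\,\omega\,dx=\frac{Q(-s)}{P_n(-s)}\,d_n^2F(s),
\end{equation}
and the Cauchy--Schwarz inequality yields
\begin{equation}\label{extr}
\left[\frac{Q(-s)}{P_n(-s)}\right]^2d_n^2F(s)\le\int Q^2\frac{s}{x+s}\,\omega\,dx .
\end{equation}

(a) Put $R_\tau=P_n(-s;\theta+\tau)/P_n(-s;\theta)$. By Markov's theorem, $0<R_\tau\le R_1$. Insert $1=\frac{s}{x+s}+\frac{x}{x+s}$ in
\[
d_n^2(\theta)=\int P_n(x;\theta)P_n(x;\theta+1)\,\omega(x;\theta)\,dx ,
\]
and apply (\ref{repr}) at the exponents $\theta$ and $\theta+1$. This gives
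\[
d_n^2(\theta)=R_1\,d_n^2(\theta)F(s;\theta)+\frac{d_n^2(\theta+1)F(s;\theta+1)}{sR_1}.
\]
The last term is positive, so $F(s;\theta)\le1/R_1\le1/R_\tau$. Next apply (\ref{extr}) at the exponent $\theta+\tau$ with $Q=P_n(\cdot\,;\theta)$. Since $s^{1-\tau}x^\tau\le x+s$,
\[
R_\tau^{-2}\,d_n^2(\theta+\tau)F(s;\theta+\tau)\le\int P_n(x;\theta)^2\frac{sx^\tau}{x+s}\,\omega(x;\theta)\,dx\le s^\tau d_n^2(\theta).
\]
The two estimates together give (\ref{excl}).

(b) For $\theta'>\theta$, apply (\ref{extr}) at $\theta'$ with $Q=P_n(\cdot\,;\theta)$. Now $\omega(\cdot\,;\theta')\le\omega(\cdot\,;\theta)$, and $|Q(-s)|\ge|P_n(-s;\theta')|$ by Markov's theorem.
\end{proof}

The next lemma turns an inequality of the form (\ref{excl}) into a bound for second moments.

\begin{lemma}\label{L3}
Let $Y\ge0$ be a function of $x$, and let $\kappa\ge1$ and $0<\varepsilon\le1$. Suppose that $\Pr_\theta(Y>0)\le\varepsilon$ on an interval $\Delta$, and that
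\begin{equation}\label{tail}
{\Pr}_\theta(Y>u)^2\,{\Pr}_{\theta'}(Y>u)\le8\kappa\,e^{-(\theta'-\theta)u}
\end{equation}
for all $\theta<\theta'$ in $\Delta$ and all $u>0$. Then, for every $\lambda>0$,
\[
\left|\{\theta\in\Delta:\ (\E_\theta Y^2)^{1/2}>\lambda\}\right|\le\frac{6\sqrt\varepsilon}{\lambda}\,\ln\frac{8^4\kappa}{\varepsilon^3}.
\]
\end{lemma}

\begin{proof}
Let $U=\lambda/(3\sqrt\varepsilon)$ and $E_j=\{\theta\in\Delta:\Pr_\theta(Y>2^jU)>\varepsilon8^{-j}\}$ for $j\ge0$. If $\theta$ lies in none of these sets, then
\[
\E_\theta Y^2\le\varepsilon U^2+\sum_{j\ge0}(2^{j+1}U)^2\varepsilon8^{-j}=9\varepsilon U^2=\lambda^2 .
\]
By (\ref{tail}), the diameter of $E_j$ is at most $[\ln(8\kappa/\varepsilon^3)+3j\ln8]/(2^jU)$. These bounds add up to $2U^{-1}\ln(8^4\kappa/\varepsilon^3)$.
\end{proof}

To treat bounded and unbounded intervals together, we say that a weight belongs to the class $\mathcal N$, with scale $c_n$, if
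\begin{equation}\label{N}
a_n/c_n\to1/4,\qquad b_n/c_n\to1/2,
\end{equation}
where $c_n>0$ is nondecreasing and $c_{n+1}/c_n\to1$; compare \cite{Nev,VA}. Rakhmanov's theorem \cite{Rak} states that every a.e.\ positive weight on $(0,1)$ satisfies (\ref{N}) with $c_n=1$. The Laguerre weights satisfy it with $c_n=4(n+1)$. More generally, $\mathcal N$ contains $x^\alpha\exp(-x^m)$ for $\alpha>-1$ and $m>0$, by the proof of Freud's conjecture \cite{LMS} and the substitution $x=y^2$.

Let $\xi=\cos^2(\phi/2)$ with $\phi$ uniform on $(-\pi,\pi)$, so that $\xi$ has the arcsine law on $(0,1)$. On a bounded interval the following lemma belongs to the comparative theory of \cite{Nev,MNT2}. We include a proof because we need unbounded scales and uniformity.

\begin{lemma}\label{L4}
Let $t(x)=x$ and $\omega(\cdot\,;\alpha)\in\mathcal N$ with scale $c_n$. Let $f$ be continuous on $[0,\infty)$ and of at most polynomial growth. Then, uniformly for $\theta$ in compact subsets of $[\alpha,\infty)$, the limits (\ref{N}) hold and
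\begin{equation}\label{unif}
\frac{d_n^2(\theta)}{d_n^2(\alpha)}\sim\left(\frac{c_n}4\right)^{\theta-\alpha},\qquad \E_\theta f(x/c_n)\to\E f(\xi).
\end{equation}
\end{lemma}

\begin{proof}
Put $q_n=d_n^2(\theta+1)/d_n^2(\theta)$ and $e_n=d_n^2(\theta)/d_{n-1}^2(\theta+1)$. Orthogonality gives
\begin{align*}
xP_n(x;\theta+1)&=P_{n+1}(x;\theta)+q_nP_n(x;\theta),\\
P_n(x;\theta)&=P_n(x;\theta+1)+e_nP_{n-1}(x;\theta+1),
\end{align*}
and therefore the quotient-difference relations
\begin{equation}\label{qd}
\begin{aligned}
b_n(\theta)&=q_n+e_n,& a_n^2(\theta)&=q_{n-1}e_n,\\
b_n(\theta+1)&=q_n+e_{n+1},\qquad& a_n^2(\theta+1)&=q_ne_n .
\end{aligned}
\end{equation}
Take $\theta=\alpha$. Since $a_{n+1}^2/b_{n+1}\le q_n\le b_n$, the sequence $q_n/c_n$ stays away from $0$ and $\infty$. Its upper and lower limits both solve $y=\frac12-\frac1{16y}$, so they equal $1/4$. By (\ref{qd}), $\omega(\cdot\,;\alpha+1)\in\mathcal N$ with the same scale.

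For a weight in $\mathcal N$ and finitely many real numbers $r_j$, we have
\begin{equation}\label{mom}
\int f\Big(\frac x{c_n}\Big)\Big(\sum_{j\ge0}r_jp_{n\pm j}\Big)^2\omega\,dx\longrightarrow\E\Big[f(\xi)\Big|\sum_{j\ge0}r_je^{ij\phi}\Big|^2\Big].
\end{equation}
This follows from the recurrence when $f$ is a polynomial, and then from the method of moments. For $f(x)=x^\tau$, Szeg\H{o}'s extremal theorem says that the infimum of the right side, subject to $r_0=1$, is $\exp(\tau\E\ln\xi)=4^{-\tau}$.

Let $0<\tau<1$ and $r_0=1$. Set $G_-=\sum r_jp_{n-j}(\cdot\,;\alpha)$ and $G_+=\sum r_jp_{n+j}(\cdot\,;\alpha+1)$. Then $d_n(\alpha)G_-$ is monic, and
\[
d_n(\alpha+1)=\int P_n(x;\alpha+\tau)\,G_+\,\omega(x;\alpha+1)\,dx .
\]
By extremality and by the Cauchy--Schwarz inequality, respectively,
\[
\frac{d_n^2(\alpha+\tau)}{d_n^2(\alpha)}\le\int G_-^2\,x^\tau\omega(x;\alpha)\,dx,\qquad
\frac{d_n^2(\alpha+1)}{d_n^2(\alpha+\tau)}\le\int G_+^2\,x^{1-\tau}\omega(x;\alpha+1)\,dx .
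\]
By (\ref{mom}), these ratios are at most $(1+o(1))(c_n/4)^\tau$ and $(1+o(1))(c_n/4)^{1-\tau}$. Their product is $q_n\sim c_n/4$, so both bounds are asymptotic equalities. Repeating the argument from $\alpha+1,\alpha+2,\dots$ proves the first part of (\ref{unif}) for each $\theta\ge\alpha$.

Let $\beta-\alpha$ be a positive integer. By Gershgorin's theorem, the zeros of $P_{n+1}(\cdot\,;\beta)$ are at most $Lc_n$ for some constant $L$. By (\ref{mono}), the functions $(Lc_n)^{\alpha-\theta}d_n^2(\theta)/d_n^2(\alpha)$ are monotone on $[\alpha,\beta]$. Their limit is continuous, so the convergence is uniform. Now (\ref{qd}) shows that (\ref{N}) holds locally uniformly. Hence so does the convergence of the moments of $x/c_n$, and with it the second part of (\ref{unif}).
\end{proof}

\section{Parameter-based Fisher information for weights of Jacobi and Laguerre type}

In this section $t(x)=x$. We start with an estimate that makes no assumption on the weight or the degree.

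\begin{theorem}\label{T1}
Let $\alpha\in\Theta$ and $n\ge0$. Let $X$ be at least the largest zero of $P_{n+1}(\cdot\,;\alpha+1)$, and put $\kappa=Xd_n^2(\alpha)/d_n^2(\alpha+1)$. Then $\kappa\ge1$ and, for every $\lambda>0$,
\begin{equation}\label{weak}
\left|\{\theta\in[\alpha,\alpha+1]:\ \sqrt{I_n(\theta)}>\lambda\}\right|\le\frac{100+12\ln\kappa}{\lambda}.
\end{equation}
\end{theorem}

\noindent\textbf{Remark.} Some dependence on the weight is unavoidable, because $h(x)=\exp(-\ln^2x/(2V))$ has $I_0\equiv V$.

\begin{proof}
By (\ref{mono}), $1\le X^\tau d_n^2(\theta)/d_n^2(\theta+\tau)\le\kappa$ whenever $\alpha\le\theta\le\theta+\tau\le\alpha+1$. Lemma \ref{L2}(a) with $s=Xe^{-u}$ then shows that $Y=\ln^+(X/x)$ satisfies (\ref{tail}) on $[\alpha,\alpha+1]$. Since $(\ln^+y)^2\le y$ and $\E_\theta x\le X$, Lemma \ref{L1} gives
\[
\sqrt{I_n(\theta)}\le\big(\E_\theta\ln^2(x/X)\big)^{1/2}\le1+(\E_\theta Y^2)^{1/2}.
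\]
For $\lambda\ge2$, apply Lemma \ref{L3} with $\varepsilon=1$ at the level $\lambda/2$, and note that $48\ln8<100$. For $\lambda<2$ the bound is trivial.
\end{proof}

We denote the weak $L^1$ quasi-norm on an interval $\Delta$ by
\[
\|g\|_{*,\Delta}=\sup_{\lambda>0}\ \lambda\,|\{\theta\in\Delta:|g(\theta)|>\lambda\}| .
\]

\begin{corollary}\label{C1}
For weights on $(0,1)$, a.e.\ positive or not, and for $\alpha\in\Theta$,
\[
\big\|\sqrt{I_n}\big\|_{*,[\alpha,\alpha+1]}\le100+24\ln\frac1{a_{n+1}(\alpha)} ,
\]
and the right side is bounded in $n$.
\end{corollary}

\begin{proof}
Take $X=1$. By (\ref{qd}), $\kappa=1/q_n\le b_{n+1}/a_{n+1}^2\le a_{n+1}^{-2}$. By Dombrowski's theorem \cite{Dmb}, $\inf a_n>0$ for any compactly supported measure with a nonzero absolutely continuous part.
\end{proof}

\begin{theorem}\label{T2}
Suppose that $\omega(\cdot\,;\alpha)\in\mathcal N$ for one value of $\alpha$. Then, for every compact interval $\Delta\subset(\alpha,\infty)$,
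\[
\lim_{n\to\infty}\Big\|\sqrt{I_n}-\frac{\pi}{\sqrt3}\Big\|_{*,\Delta}=0 .
\]
In particular, for an a.e.\ positive weight on $(0,1)$ this holds for every compact interval $\Delta\subset\Theta$.
\end{theorem}

\begin{proof}
The Fourier series $\ln\sin^2(\phi/2)=-\ln4-2\sum_{k\ge1}k^{-1}\cos k\phi$ and its shift by $\pi$ give
\begin{equation}\label{arc}
\Var\big(A\ln\xi+B\ln(1-\xi)\big)=2\sum_{k\ge1}\frac{[(-1)^kA+B]^2}{k^2}=\frac{\pi^2}3(A^2-AB+B^2).
\end{equation}
We may assume that $\Delta$ has length one. By Lemma \ref{L4} and Gershgorin's theorem, we can take $X=Lc_n$ in Theorem \ref{T1} for this interval, with $L$ constant. Then $\kappa\to4L$. For $u_0>0$, write
\[
\ln(x/X)=T-Y,\qquad T=\max\{\ln(x/X),-u_0\},\qquad Y=(\ln(X/x)-u_0)_+ .
\]
The function $Y$ satisfies (\ref{tail}), because $Y\le\ln^+(X/x)$.

Fix $0<\varepsilon<1$, and choose first $u_0$ and then $n$ large. By (\ref{unif}) and (\ref{arc}), for all $\theta\in\Delta$,
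\[
{\Pr}_\theta(Y>0)\le\varepsilon,\qquad \big|(\Var_\theta T)^{1/2}-\pi/\sqrt3\big|\le\varepsilon .
\]
The standard deviation is a seminorm, so $|\sqrt{I_n(\theta)}-\pi/\sqrt3|\le\varepsilon+(\E_\theta Y^2)^{1/2}$. Use the trivial bound for $\lambda\le2\varepsilon$, and Lemma \ref{L3} at the level $\lambda/2$ for $\lambda>2\varepsilon$. This gives
\[
\limsup_{n\to\infty}\Big\|\sqrt{I_n}-\frac\pi{\sqrt3}\Big\|_{*,\Delta}\le\max\Big\{2\varepsilon,\ 12\sqrt\varepsilon\,\ln\frac{8^4\cdot4L}{\varepsilon^3}\Big\}.
\]
Now let $\varepsilon\to0$.
\end{proof}

\begin{corollary}\label{C2}
Under the assumptions of Theorem \ref{T2},
\[
\int_\Delta\big|I_n(\theta)-\pi^2/3\big|^p\,d\theta\to0\qquad\text{for }0<p<\tfrac12 .
\]
Moreover, $\liminf_nI_n(\theta)\ge\pi^2/3$ for every $\theta>\alpha$, with equality for almost every $\theta>\alpha$.
\end{corollary}

\begin{proof}
Let $g=\sqrt{I_n}-\pi/\sqrt3$. Then $|I_n-\pi^2/3|^p\le|g|^{2p}+|4g|^p$, and $\int_\Delta|g|^r\le(1-r)^{-1}|\Delta|^{1-r}\|g\|_{*,\Delta}^r$ for $0<r<1$. The lower bound follows from $I_n\ge\Var_\theta T$, which holds because truncation does not increase a variance. Finally, a sequence that converges in measure has an a.e.\ convergent subsequence.
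\end{proof}

\section{Parameter-based Fisher information for weights of Gegenbauer and Grosjean type}

In the Gegenbauer and Grosjean families the exponents at the two endpoints vary together. After the interval is moved to $(0,1)$, both are covered by
\[
t(x)=x^A(1-x)^B,\qquad (A,B)\in\mathbb R^2\setminus\{(0,0)\}.
\]
Put $\sigma=\pi\sqrt{(A^2-AB+B^2)/3}$.

\begin{theorem}\label{T3}
Let (\ref{weight}) be a family of weights on $(0,1)$ with this $t$ and with $h>0$ a.e. Then $\|\sqrt{I_n}-\sigma\|_{*,\Delta}\to0$ for every compact interval $\Delta\subset\Theta$.
\end{theorem}

\noindent\textbf{Remark.} The limiting information $\sigma^2$ is $\pi^2/3$ for the Gegenbauer type ($A=B=1$) and $\pi^2$ for the Grosjean type ($A=-B=1$).

\begin{proof}
By subdivision we may assume that $A\Delta$ and $B\Delta$ have length at most one. Let $\alpha_0$ and $\beta_0$ be their minima. Consider $hx^\alpha(1-x)^\beta$ for $\alpha\ge\alpha_0$ and $\beta\ge\beta_0$. These are weights, since integrability near each endpoint involves only one exponent.

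Apply Lemma \ref{L4} in $\alpha$ and, after the reflection $x\mapsto1-x$, in $\beta$. We get
\[
d_n^2(\alpha,\beta)/d_n^2(\alpha_0,\beta_0)\longrightarrow4^{\alpha_0+\beta_0-\alpha-\beta}.
\]
The left side decreases in each variable, so the convergence is locally uniform. By (\ref{qd}), the same is true of (\ref{N}), and hence of the convergence of $\rho_n$ to the arcsine law. Also, for large $n$ and all $(\alpha,\beta)\in[\alpha_0,\alpha_0+1]\times[\beta_0,\beta_0+1]$,
\begin{equation}\label{five}
\frac{d_n^2(\alpha,\beta_0)}{d_n^2(\alpha,\beta)}\le5,\qquad \frac{d_n^2(\alpha_0,\beta_0)}{d_n^2(\alpha_0+1,\beta_0)}\le5 .
\end{equation}

Let $Y=(-\ln x-u_0)_+$ and $Z=(-\ln(1-x)-u_0)_+$. The function $\ln t+AY+BZ$ is continuous on $[0,1]$. Given $0<\varepsilon<1$, choose $u_0$ and then $n$ large. Using (\ref{arc}) as before, we find that on $\Delta$ the events $Y>0$ and $Z>0$ have probability at most $\varepsilon$, and
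\[
|\sqrt{I_n(\theta)}-\sigma|\le\varepsilon+|A|\,(\E_\theta Y^2)^{1/2}+|B|\,(\E_\theta Z^2)^{1/2}.
\]

If $A\ne0$, take $\alpha=A\theta$ as the parameter and put $\beta=B\theta$. By Lemma \ref{L2}(b) and (\ref{five}),
\[
{\Pr}_\theta(Y>u)\le2F(e^{-u};\alpha,\beta)\le10\,F(e^{-u};\alpha,\beta_0).
\]
Lemma \ref{L2}(a), with $\beta_0$ fixed, now gives (\ref{tail}) in the parameter $\alpha$ with $\kappa=5^4$. By Lemma \ref{L3}, the term containing $Y$ has quasi-norm $O(\sqrt\varepsilon\ln(2/\varepsilon))$. The term containing $Z$ is handled by reflection. Letting $\varepsilon\to0$ finishes the proof.
\end{proof}

Two-sided bounds on $h$ give convergence at every $\theta$. We record this for comparison with the next section. The proof adapts the contraction argument of Denisov and Nazarov, as used in \cite{DR}.

\begin{proposition}\label{P1}
If in Theorem \ref{T3} we have $c\le h\le1$ on $(0,1)$ for some $c>0$, then $I_n(\theta)\to\sigma^2$ for every $\theta\in\Theta$.
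\end{proposition}

\begin{proof}
Let $v=t^\theta$, which is a Jacobi weight, and let $P_n^0$ and $p_n^0$ be its monic and orthonormal polynomials. Let $S_n$ be the orthogonal projection in $L^2(v)$ onto the polynomials of degree less than $n$. Put $\|f\|_\varepsilon^2=\int_0^1f^2[x(1-x)]^{-\varepsilon}v\,dx$.

By Muckenhoupt's theorem \cite{Muc}, $M=\sup_n\|S_n\|_{\varepsilon_0}$ is finite for small $\varepsilon_0>0$. Interpolation with change of measure \cite{SW} gives $\|S_n\|_\varepsilon\le M^{\varepsilon/\varepsilon_0}$ for $0<\varepsilon<\varepsilon_0$. Choose $\varepsilon$ so that $(1-c)M^{\varepsilon/\varepsilon_0}<1$. Since $S_n(hP_n)=0$, we have $P_n=P_n^0+S_n((1-h)P_n)$, and so $\|P_n\|_\varepsilon\le C\|P_n^0\|_\varepsilon$.

The product $\|p_n^0\|_\varepsilon\|p_n^0\|_{-\varepsilon}=\|S_{n+1}-S_n\|_\varepsilon$ is bounded, and its second factor has a positive limit by (\ref{unif}). Therefore $\|P_n\|_\varepsilon\le C'\|P_n^0\|_0\le C'\|P_n\|_0$, which shows that $\E_\theta[x(1-x)]^{-\varepsilon}$ is bounded in $n$. Thus $\ln^2t$ is uniformly integrable, and weak convergence together with (\ref{arc}) gives the claim.
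\end{proof}

\section{Weights with unbounded Fisher information}

We return to $t(x)=x$ and consider weights on $(0,1)$.

\begin{theorem}\label{T4}
(a) If $h>0$ a.e., then $I_n(\theta)=o(n^2)$ for every $\theta\in\Theta$.

(b) For any positive sequence $\eta_n\to0$ there is an $h$, with $0<h\le1$, such that
\[
\limsup_{n\to\infty}\frac{I_n(\theta)}{\eta_nn^2}=\infty\qquad\text{for every }\theta>-1 .
\]

(c) Let $K_1=2$ and $K_{k+1}=e^{K_k}$. Put $h=1$ on the intervals $(e^{-K_k-1},e^{-K_k})$, and $h(x)=\exp(-x^{-1/3})$ on the rest of $(0,1)$. Then $\Theta=(-1,\infty)$, all the weights $hx^\theta$ with $\theta\in\Theta$ are in the Szeg\H{o} class, and $\limsup_nI_n(\theta)=\infty$ for every $\theta\in\Theta$.

(d) There is an $h$, with $0<h\le1$, such that
\[
\limsup_{n\to\infty}\int_\Delta\sqrt{I_n(\theta)}\,d\theta=\infty
\]
for every interval $\Delta\subset(-1,\infty)$ of positive length.
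\end{theorem}

\noindent\textbf{Remark.} By (d), Corollary \ref{C2} is false for $p=1/2$, and $1/\lambda$ in (\ref{weak}) cannot be replaced by a function integrable at infinity. By (c), the lower bound on $h$ in Proposition \ref{P1} cannot be weakened to Szeg\H{o}'s condition.

\medskip
The examples insert small masses very close to the origin. The use of small added masses to make orthogonal polynomials misbehave goes back to Rakhmanov's work on Steklov's conjecture \cite{Rak2}. Part (d) has a precedent in degree zero: Gr\"unwald and Harremo\"es \cite{GH} found an exponential family of bounded redundancy whose Jeffreys integral diverges at the boundary of the parameter range.

The following lemma shows that a small mass near the origin is always seen by a short block of consecutive degrees.

\begin{lemma}\label{L5}
Let $\nu$ be an a.e.\ positive weight on $(0,1)$. Let $0<\delta\le1/2$ and $m=\lceil2/\sqrt\delta\,\rceil$, and put
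\[
\Lambda_n=\min\Big\{\int_\delta^1Q^2\nu\,dx:\ \deg Q\le n,\ Q(0)=1\Big\}.
\]
Suppose that $\int_0^\delta\nu\,dx\le w\le\Lambda_0/16$. Let $\ell$ be the first index with $\Lambda_\ell<16w$, and let $N=m\ln(\Lambda_0/w)$. Then $\ell+m\le N$. Moreover, if a weight $\tilde\nu\le\nu$ satisfies $\tilde\nu\ge\nu/2$ on $(\delta,1)$, then its orthonormal polynomials satisfy
\[
\sum_{n=\ell}^{\ell+m}p_n(x)^2\ge\frac1{8w},\qquad 0\le x\le\frac{\delta}{4N}.
\]
For fixed $\nu$, we have $\ell\to\infty$ as $w\to0$, uniformly in $\delta$.
\end{lemma}

\begin{proof}
The Chebyshev polynomial of degree $m$ for $[\delta,1]$ is bounded by $1$ on that interval, and its modulus at $0$ is at least $\frac12e^{2m\sqrt\delta}>4$. Multiplication by it shows that $\Lambda_{n+m}\le\Lambda_n/16$. So $\ell$ exists and $\Lambda_{\ell+m}<w$. From $16w\le\Lambda_{\ell-1}\le16^{-\lfloor(\ell-1)/m\rfloor}\Lambda_0$ we get $\ell\le m\log_{16}(\Lambda_0/w)$. Hence $\ell+m\le2m\log_{16}(\Lambda_0/w)\le N$.

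Recall that $\sum_{n\le k}p_n(x)^2$ is the maximum of $Q(x)^2/\int Q^2\tilde\nu$ over $\deg Q\le k$. The orthonormal polynomials of $\nu$ restricted to $(\delta,1)$ decrease in modulus on $[0,\delta]$. So, for $0\le x\le\delta$,
\[
\sum_{n\le\ell-1}p_n(x)^2\le\frac2{\Lambda_{\ell-1}}\le\frac1{8w}.
\]
The minimizer $Q$ for $\Lambda_{\ell+m}$ is an orthogonal polynomial for $x\nu$ on $(\delta,1)$, so its zeros lie in that interval. Thus $0\le Q\le1$ on $[0,\delta]$, and $\int Q^2\tilde\nu\le2w$. For $0\le x\le\delta/(4N)$ we also have $Q(x)^2\ge(1-x/\delta)^{2N}\ge1/2$. Therefore $\sum_{n\le\ell+m}p_n(x)^2\ge1/(4w)$, and subtraction gives the stated bound.

The last assertion holds because each $\Lambda_n$ is at least its value for $\delta=1/2$, which is positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
(a) By the Erd\H{o}s--Tur\'an theorem, $\max_{[0,1]}|p_n|=e^{o(n)}$ for an a.e.\ positive weight \cite[Chapters 3 and 4]{ST}. Choose $\varepsilon>0$ with $\theta-\varepsilon\in\Theta$. Then $\E_\theta x^{-\varepsilon}\le e^{o(n)}$, so $\Pr_\theta(-\ln x>u)\le\min\{1,e^{o(n)-\varepsilon u}\}$. Integration gives $\E_\theta\ln^2x=o(n^2)$.

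\medskip
For the examples, write $B(K)=(e^{-K-1},e^{-K})$ with $K\ge2$. If $0<h\le1$, Lemma \ref{L4} shows that $\Pr_\theta(x>1/2)\ge1/3$ for large $n$, locally uniformly in $\theta>-1$. For these $n$ and all $K\ge2$,
\begin{equation}\label{low}
I_n(\theta)=\frac12\iint(\ln x-\ln y)^2\rho_n(x)\rho_n(y)\,dx\,dy\ge\frac{K^2}{12}\int_{B(K)}\rho_n\,dx .
\end{equation}

Parts (b) and (c) share one step. Fix such an $h$ and $\theta>-1$, and put $\gamma=\theta+1$. Suppose that, for a sequence of pairs $(K,\delta)$ with $K\to\infty$ and $K^{-4}\le\delta\le1/2$,
\begin{equation}\label{bump}
h=1\ \text{ on }B(K),\qquad h\le e^{-\gamma K}\ \text{ on }(e^{-K},\delta).
\end{equation}
For large $K$, Lemma \ref{L5} applies to $\tilde\nu=\nu=hx^\theta$ with $w=2e^{-\gamma K}/\gamma$. Here $N=O(K/\sqrt\delta)=O(K^3)$, so $B(K)\subset(0,\delta/(4N))$. The $\nu$-mass of $B(K)$ is $(1-e^{-\gamma})w/2$. Hence, for one of the $m+1$ degrees in the block, $\rho_n$ gives $B(K)$ a mass of at least $(1-e^{-\gamma})/(16(m+1))$. By (\ref{low}), we obtain degrees $n\to\infty$ with
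\begin{equation}\label{spike}
n\le CK/\sqrt\delta,\qquad I_n(\theta)\ge cK^2\sqrt\delta ,
\end{equation}
where $c,C>0$ depend only on $h$ and $\theta$.

\medskip
(b) Let $K_1=2$. For $k\ge2$ put $\delta_k=e^{-K_{k-1}-1}$, and choose $K_k\ge1/\delta_k$ so large that
\[
\max_{n\le K_k/\delta_k}\eta_nn^2\le\delta_kK_k^2 .
\]
This is possible because $\eta_n\to0$. Let $h=e^{-kK_k}$ on $(e^{-K_k},\delta_k)$ for $k\ge2$, and $h=1$ elsewhere in $(0,1)$. For each $\theta>-1$, the pairs $(K_k,\delta_k)$ satisfy (\ref{bump}) once $k\ge\gamma$. For large $k$ the degree in (\ref{spike}) is at most $K_k/\delta_k$. Hence $I_n(\theta)/(\eta_nn^2)\ge c/\sqrt{\delta_k}\to\infty$.

\medskip
(c) We have $h\le1$ and $\int_{B(K_k)}hx^{-1}dx=1$ for all $k$, so $\Theta=(-1,\infty)$. Szeg\H{o}'s condition $\int_0^1|\ln\omega|\,[x(1-x)]^{-1/2}dx<\infty$ holds because $|\ln h|\le x^{-1/3}$.

Given $\theta>-1$, take $K=K_k$ and $\delta=(\gamma K)^{-3}$. For large $k$, the preceding interval $B(K_{k-1})=(1/(eK),1/K)$ lies to the right of $\delta$, so (\ref{bump}) holds. Then (\ref{spike}) gives $I_n(\theta)\ge c\gamma^{-3/2}\sqrt{K_k}\to\infty$.

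\medskip
(d) Let $(r_k)$ list every rational number greater than $-1$ infinitely often. We construct numbers $1/2=\delta_1>\delta_2>\cdots\to0$ and $1=g_1\ge g_2\ge\cdots>0$, and a function $h$ with $h=1$ on $[1/2,1)$ and $0<h\le g_k$ on $(0,\delta_k)$.

At step $k$, the function $h$ is already defined on $[\delta_k,1)$. Put $r=r_k$, $\delta=\delta_k$, $m=\lceil2/\sqrt\delta\,\rceil$ and $J=k^2(m+1)^2$. For a large $K$, to be chosen, set
\[
\delta_{k+1}=e^{-2^JK-1},\qquad v=g_k\delta_{k+1}^{\,r+1},\qquad g_{k+1}=\min\{g_k,(r+1)v\},\qquad w=2Jv .
\]
Define $h=vx^{-r-1}$ on the intervals $B(2^jK)$, $1\le j\le J$, and $h=g_{k+1}$ on the rest of $[\delta_{k+1},\delta_k)$. These values do not exceed $g_k$.

Whatever the later steps are, $\nu=hx^r$ has mass $v$ on each of the $J$ intervals and at most $v$ on the rest of $(0,\delta)$. So $\int_0^\delta\nu\le w$. The number $\Lambda_0$ of Lemma \ref{L5} is already determined, and $N=O(K)$ as $K\to\infty$ with $k$ fixed. We may therefore choose $K\ge k+1$ so that
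\[
w\le\min\{\Lambda_0/16,\,1/k\},\qquad e^{-K}\le\delta/(4N),\qquad \delta^{1/K}\ge1/2 .
\]
This completes the construction. The last condition ensures that Lemma \ref{L5} applies to $\tilde\nu=hx^\theta$, with the same $\ell$, for all $\theta\in[r,r+1/K]$.

Now fix a rational $r$ interior to $\Delta$, and let $k\to\infty$ through the indices with $r_k=r$. Then $w\to0$, so $\ell\to\infty$ and (\ref{low}) is available. If $2^{-j-1}<K(\theta-r)<2^{-j}$ with $1\le j\le J$, then $x^{\theta-r}\ge e^{-2}$ on $B(2^jK)$. For these $\theta$,
\[
\sum_{n=\ell}^{\ell+m}\sqrt{I_n(\theta)}\ge\Big(\sum_{n=\ell}^{\ell+m}I_n(\theta)\Big)^{1/2}\ge\Big(\frac{(2^jK)^2}{12}\cdot\frac{e^{-2}v}{8w}\Big)^{1/2}\ge\frac{2^jK}{40\sqrt J}.
\]
Integration over these $J$ disjoint intervals gives at least $\sqrt J/80=k(m+1)/80$. For large $k$ they all lie in $\Delta$. Hence some $n\ge\ell$ has $\int_\Delta\sqrt{I_n}\,d\theta\ge k/80$.
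\end{proof}

\section{Conclusions and open problems}

For the weights $h(x)[x^A(1-x)^B]^\theta$ with $h>0$ a.e.\ on $(0,1)$, a Rakhmanov density of high degree carries nearly the information $\pi^2(A^2-AB+B^2)/3$ about $\theta$, whatever $h$ is. On each compact parameter interval the exceptions form a set of small measure. That set moves with the degree, and it can visit every $\theta$ infinitely often. For a single endpoint exponent, $I_n$ converges locally in $L^p$ for all such $h$ exactly when $p<1/2$, and $o(n^2)$ is the best general pointwise bound.

We leave three problems open. The first is whether convergence in measure persists when $t$ vanishes at an interior point, where Markov's theorem no longer applies. The second is to find the critical exponent $p$ and the largest possible growth of $I_n$ within the Szeg\H{o} class, since Theorem \ref{T4}(c) shows only that $I_n$ can be unbounded there. The third is whether monotonicity of $h$ near the endpoint, which our examples lack, forces convergence at every $\theta$.

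\begin{thebibliography}{99}

\bibitem{BMRW} B. Beckermann, A. Mart\'inez-Finkelshtein, E. A. Rakhmanov, F. Wielonsky, Asymptotic upper bounds for the entropy of orthogonal polynomials in the Szeg\H{o} class, J. Math. Phys. 45 (2004) 4239--4254.

\bibitem{DOY} J. S. Dehesa, B. Olmos, R. J. Y\'a\~nez, Parameter-based Fisher's information of orthogonal polynomials, arXiv:math/0606133.

\bibitem{DK} S. Denisov, S. Kupin, On the growth of the polynomial entropy integrals for measures in the Szeg\H{o} class, Adv. Math. 241 (2013) 18--32.

\bibitem{DR} S. Denisov, K. Rush, Orthogonal polynomials on the circle for the weight $w$ satisfying conditions $w,w^{-1}\in\mathrm{BMO}$, arXiv:1601.03367.

\bibitem{Dmb} J. Dombrowski, Quasitriangular matrices, Proc. Amer. Math. Soc. 69 (1978) 95--96.

\bibitem{Dom} D. Dominici, Fisher information of orthogonal polynomials I, arXiv:0708.2698.

\bibitem{GH} P. Gr\"unwald, P. Harremo\"es, Regret and Jeffreys integrals in exp.\ families, arXiv:0903.5399.

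\bibitem{LMS} D. S. Lubinsky, H. N. Mhaskar, E. B. Saff, A proof of Freud's conjecture for exponential weights, Constr. Approx. 4 (1988) 65--83.

\bibitem{MNT1} A. M\'at\'e, P. Nevai, V. Totik, Strong and weak convergence of orthogonal polynomials, Amer. J. Math. 109 (1987) 239--281.

\bibitem{MNT2} A. M\'at\'e, P. Nevai, V. Totik, Extensions of Szeg\H{o}'s theory of orthogonal polynomials, II, Constr. Approx. 3 (1987) 51--72.

\bibitem{Muc} B. Muckenhoupt, Mean convergence of Jacobi series, Proc. Amer. Math. Soc. 23 (1969) 306--310.

\bibitem{Nev} P. Nevai, Orthogonal Polynomials, Mem. Amer. Math. Soc. 213, 1979.

\bibitem{Rak2} E. A. Rakhmanov, On Steklov's conjecture in the theory of orthogonal polynomials, Math. USSR Sb. 36 (1980) 549--575.

\bibitem{Rak} E. A. Rakhmanov, On the asymptotics of the ratio of orthogonal polynomials, II, Math. USSR Sb. 46 (1983) 105--117.

\bibitem{SD} J. S\'anchez-Ruiz, J. S. Dehesa, Fisher information of orthogonal hypergeometric polynomials, J. Comput. Appl. Math. 182 (2005) 150--164.

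\bibitem{ST} H. Stahl, V. Totik, General Orthogonal Polynomials, Cambridge University Press, 1992.

\bibitem{SW} E. M. Stein, G. Weiss, Interpolation of operators with change of measures, Trans. Amer. Math. Soc. 87 (1958) 159--172.

\bibitem{Sze} G. Szeg\H{o}, Orthogonal Polynomials, 4th ed., American Mathematical Society, 1975.

\bibitem{VA} W. Van Assche, Asymptotics for Orthogonal Polynomials, Lecture Notes in Math. 1265, Springer, 1987.

\end{thebibliography}

\end{document}
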